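# An Accelerated Algorithm for Computing Viscosity Iterates in Convex Bilevel Optimization, with Matching Lower Bounds for Power-Law Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the viscosity iteration $x_{k+1}=(I-\alpha_k\sigma\nabla\mathcal F)Tx_k$ can be accelerated when its iterates must be preserved. Here $\mathcal F$ is smooth and convex. The mapping $T$ is independent of $k$, has a fixed point, and is built from finitely many convex gradient steps and proximal steps by compositions and convex combinations. All step sizes lie in the usual stable range, and accuracy is relative to a radius bounding the trajectory and the outer gradient. For $\alpha_k=ck^{-q}$ with $0<c,q\le1$, we compute the first $K$ iterates to accuracy $\epsilon$ at the cost of $O(\min\{K,K^{(3-q)/4}\epsilon^{-1/2}\})$ ordinary steps. For large $K$, small $\epsilon$ and high dimension, no randomized first-order method improves this order, even when $T$ is one gradient step. The outer function in the lower bound is strongly convex, with modulus of order $K^{q-1}$. Regularity of the parameters is essential: for each $0<q<1/2$, some sequence $\alpha_k\asymp k^{-q}$ requires $\Omega(K)$ queries at a fixed accuracy.

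**Keywords:** convex bilevel optimization; viscosity approximation; accelerated algorithm; nonexpansive mappings; oracle complexity

## 1. Introduction

A classifier for medical diagnosis is usually obtained by stopping a training algorithm after finitely many steps. In the breast cancer and heart disease experiments of Thongpaen, Inthakon, Leerapun and Suantai [1], a standard bilevel method reaches its best accuracy after 819 and 2024 steps. Their inertial method needs 78 and 192. What matters in such experiments is a finite iterate, so it is natural to ask how cheaply that iterate can be reached.

The underlying model, in a real Hilbert space $\mathcal H$, is

$$\min_{x\in\Gamma}\mathcal F(x),\qquad \Gamma=\arg\min(\phi_1+\psi_1)\cap\arg\min(\phi_2+\psi_2). \tag{1}$$

The functions $\mathcal F,\phi_i$ are smooth and convex, and the $\psi_i$ are proper, convex and lower semicontinuous.

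In 2017, Sabach and Shtern [2] treated one inner problem and a strongly convex $\mathcal F$ by BiG-SAM, which rests on the viscosity method studied by Xu [3]. Shehu et al. [4] and Duan and Zhang [5] added inertial terms. In 2022, the authors of [1] allowed two inner problems. With constant step sizes and relaxation parameters, their algorithm uses the mapping

$$T=\big(\xi I+(1-\xi)\operatorname{prox}_{\lambda_2\psi_2}(I-\lambda_2\nabla\phi_2)\big)\big(\beta I+(1-\beta)\operatorname{prox}_{\lambda_1\psi_1}(I-\lambda_1\nabla\phi_1)\big) \tag{2}$$

and adds an inertial displacement of norm at most $\eta_k$ before each step of

$$x_{k+1}=(I-\alpha_k\nabla F)Tx_k,\qquad F:=\sigma\mathcal F. \tag{3}$$

By nonexpansiveness, its $k$-th iterate lies within $\sum_{i<k}\eta_i$ of the $k$-th iterate of (3). The experiments use $\eta_k=10^{50}/k^2$, and no speed-up is proved.

Later work established fast rates for objective values [6–8] and near-optimal complexity bounds for approximate solutions [9]. These results do not say that an iterate of (3) is reproduced. For gradient descent on a quadratic function, Chebyshev approximation reproduces the $K$-th iterate with $O(\sqrt{K\log(1/\epsilon)})$ gradients [10]. The related stabilized methods of [11] are analyzed for quadratics and their small perturbations. Iteration (3), however, is nonlinear and changes with $k$. Moreover, compositions of proximal mappings in general have no objective function to which momentum could be applied [12].

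Let $S=\max\{1,\max_{k\le K}k\alpha_k\}$. We measure errors relative to a radius $R$ that bounds the trajectory and the outer gradient, and prove the following.

1. If $T$ is built from gradient and proximal steps and has a fixed point, and $\{\alpha_k\}\subset[0,1]$ is nonincreasing and convex, then $x_1,\dots,x_K$ can be computed within $\epsilon R$ at the cost of $O(S^{1/4}\sqrt{K/\epsilon})$ steps (Theorem 1).
2. For $\alpha_k=ck^{-q}$ with $0<c,q\le1$, large $K$ and small $\epsilon$, the order $\min\{K,K^{(3-q)/4}\epsilon^{-1/2}\}$ is optimal in high dimension (Theorem 2). The hard outer function has strong convexity modulus $1/(2S)$. Thus a uniform square-root speed-up is impossible for every $q<1$.
3. For the same class of problems, the usual conditions $\alpha_k\to0$ and $\sum\alpha_k=\infty$ do not guarantee any speed-up in order (Theorem 3).

Several ingredients come from earlier work. First-order estimates for implicit steps are due to Rulla [13] and to Nochetto, Savaré and Verdi [14], who also treat angle-bounded operators. Our correction of inexact resolvents is that of Solodov and Svaiter [15]. The inner solver adapts the primal–dual view of acceleration [16,17] and recursive regularization as in [18]. The lower bounds combine smoothed maximum functions [19,20], random hidden directions [21], and local perturbations of a trajectory, as used for differential equations in [22].

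Section 2 contains the basic inequalities, and Section 3 the algorithms and the three theorems. Section 4 returns to problem (1) and classification, and Section 5 concludes.

## 2. Preliminaries

Fix $\ell\in[1,2)$ and put $\kappa=1-\ell/2$. For a differentiable convex function $h$, write $D_h(y',y)=h(y')-h(y)-\langle\nabla h(y),y'-y\rangle$. Then

$$\langle\nabla h(v)-\nabla h(y),v-y'\rangle=D_h(y',v)+D_h(v,y)-D_h(y',y). \tag{4}$$

If $\nabla h$ is $\ell$-Lipschitz, then [23, Theorem 18.15]

$$D_h(y',y)\ge\frac1{2\ell}\|\nabla h(y')-\nabla h(y)\|^2. \tag{5}$$

We also use summation by parts. If $c_k$ is the product of two monotone sequences with values in $[0,c']$ and $[0,c'']$, then over any interval of indices

$$\Big|\sum_k c_k(G_{k+1}-G_k)\Big|\le4c'c''\max_k|G_k|. \tag{6}$$

**Definition 1.** A *basic step* is a mapping $I-\nabla h$, where $h:\mathcal H\to\mathbb R$ is convex with $\ell$-Lipschitz gradient. A *scheme* is obtained from finitely many basic steps by compositions and convex combinations. Its *pattern* is the formula describing this construction, including the coefficients.

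Every proximity operator is a basic step, with $h$ the Moreau envelope. Hence (2) is a scheme whenever $\lambda_iL_{\phi_i}\le\ell$, where $L_{\phi_i}$ is a Lipschitz constant of $\nabla\phi_i$.

Up to the end of Section 3.2, $C$ denotes constants depending only on $\ell$ and the pattern.

**Lemma 1.** *Let $T$ be a scheme with basic steps $I-\nabla h_i$, $1\le i\le N$, listed with repetition in order of evaluation. There are weights $w_i>0$ and a strictly lower triangular matrix $B$, depending only on the pattern, with the following properties.*

*Give $\mathcal H^N$ the inner product $\sum_iw_i\langle y_i,y_i'\rangle$, and put $Ex=(x,\dots,x)$ and $h(y)=\sum_iw_ih_i(y_i)$. The triangular system*

$$Ex=y+Bg,\qquad g=\nabla h(y)=(\nabla h_i(y_i))_i \tag{7}$$

*gives $x-Tx=E^*g=\sum_iw_ig_i$. Moreover, $W:=\sum_iw_i=\|E\|^2\ge1$, and*

$$2\langle d,Bd\rangle+\|d\|^2\ge\|E^*d\|^2\qquad(d\in\mathcal H^N). \tag{8}$$

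**Proof.** We use induction on the pattern. For one basic step, take $w_1=1$ and $B=0$.

For $T''T'$, concatenate the weights and set $(Bd)'=B'd'$ and $(Bd)''_i=(B''d'')_i+E'^*d'$. The left side of (8) is then at least

$$\|E'^*d'\|^2+\|E''^*d''\|^2+2\langle E'^*d',E''^*d''\rangle=\|E^*d\|^2.$$

For $\theta T'+(1-\theta)T''$ with $0<\theta<1$, multiply the two sets of weights by $\theta$ and $1-\theta$, and take $B$ block diagonal. Then (8) follows from convexity of the squared norm. Both operations preserve $W\ge1$. □

Write $(y(x),g(x))$ for the solution of (7), and put

$$A=I-T,\qquad \Lambda(x',x)=D_h(y(x'),y(x)).$$

**Lemma 2.** *For every scheme and all $x,x',z\in\mathcal H$,*

$$\|Tx-Tx'\|^2\le\|x-x'\|^2-2\kappa\big(\Lambda(x,x')+\Lambda(x',x)\big), \tag{9}$$

$$\langle Az-Ax,z-x'\rangle\ge-C\Lambda(x',x). \tag{10}$$

*In particular, $T$ is nonexpansive and $A$ is maximally monotone.*

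**Proof.** Let $e=g(x')-g(x)$ and $\Sigma=\langle e,y(x')-y(x)\rangle=\Lambda(x,x')+\Lambda(x',x)$. By (7) and (8),

$$\|Tx-Tx'\|^2\le\|x-x'\|^2-2\Sigma+\|e\|^2.$$

Since $\|e\|^2\le\ell\Sigma$ by (5), this proves (9).

Let $d=g(z)-g(x)$. The left side of (10) equals $\langle d,y(z)-y(x')\rangle+\langle d,B(d-e)\rangle$. By (4), (5) and (8), it is at least

$$\Big(\frac1\ell-\frac12\Big)\|d\|^2-(1+\|B\|)\|d\|\|e\|-\Lambda(x',x).$$

Minimize over $\|d\|$ and use $\|e\|^2\le2\ell\Lambda(x',x)$. □

Let $F$ be convex with $\ell$-Lipschitz gradient. For $a\in[0,1]$, the mapping $T_a=(I-a\nabla F)T$ is a scheme whose pattern does not depend on $a$. Its associated quantities are

$$A_a=A+a\nabla F\circ T,\qquad \Lambda_a(x',x)=\Lambda(x',x)+aD_F(Tx',Tx).$$

**Lemma 3.** *If $a,b\in[0,1]$ and $\|\nabla F(Tx)\|,\|\nabla F(Tu)\|\le L$, then*

$$\begin{aligned}\|T_ax-T_bu\|^2\le{}&\|x-u\|^2-\kappa\big(\Lambda_a(u,x)+\Lambda_b(x,u)\big)\\&-2(a-b)\big(F(Tx)-F(Tu)\big)+C(a-b)^2L^2.\end{aligned}$$

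**Proof.** Put $P=\nabla F(Tx)$, $Q=\nabla F(Tu)$ and $\Sigma=aD_F(Tu,Tx)+bD_F(Tx,Tu)$. Then

$$\langle aP-bQ,Tx-Tu\rangle=(a-b)\big(F(Tx)-F(Tu)\big)+\Sigma.$$

Write $aP-bQ=\frac{a+b}2(P-Q)+\frac{a-b}2(P+Q)$. By (5),

$$\|aP-bQ\|^2\le\big(\sqrt{\ell\Sigma}+|a-b|L\big)^2\le(2-\kappa)\Sigma+C(a-b)^2L^2.$$

Now expand $\|Tx-Tu-(aP-bQ)\|^2$ and apply (9). □

## 3. Main Results

A *sweep* is one evaluation of each basic step of a scheme, possibly at unrelated points. One sweep of $T_a$ uses the same gradient and proximal evaluations as one step of (3).

### 3.1. Accelerated Resolvents of a Scheme

We first approximate $z^*=(I+\tau A)^{-1}u$ for an arbitrary scheme. Each basic step keeps its own memory, which makes acceleration possible without an objective function.

---

**Algorithm 1** Halve$(T,\tau,u,z_0)$

1. Set $(y^0,g^0)=(y(z_0),g(z_0))$ and $n=\lceil7\sqrt{W\tau/\kappa}\rceil$.
2. For $k=1,\dots,n$, set $\mu_k=\kappa k/3$ and $\gamma_k=\mu_k/(2W)$, and compute

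$$\begin{aligned}
\tilde z_k&=\frac{z_{k-1}-\gamma_kE^*g^{k-1}+(\gamma_k/\tau)u}{1+\gamma_k/\tau},\\
y_i^k&=\frac{\mu_ky_i^{k-1}+\tilde z_k-\sum_{l<i}B_{il}g_l^k}{1+\mu_k},\qquad g_i^k=\nabla h_i(y_i^k)\quad(i=1,\dots,N),\\
z_k&=\tilde z_k-\gamma_kE^*(g^k-g^{k-1}).
\end{aligned}$$

3. Return $\bar z=\sum_k\gamma_k\tilde z_k/\sum_k\gamma_k$.

---

**Lemma 4.** *For $\tau>0$, Algorithm 1 uses at most $C(1+\sqrt\tau)$ sweeps, and $\|\bar z-z^*\|\le\frac12\|z_0-z^*\|$.*

**Proof.** Put $y^*=y(z^*)$, $d^k=g^k-g(z^*)$ and $D_k=D_h(y^k,y^*)$. The updates give

$$z_{k-1}-z_k=\gamma_k\big(E^*d^k+(\tilde z_k-z^*)/\tau\big),$$

$$E(\tilde z_k-z^*)=y^k-y^*+Bd^k+\mu_k(y^k-y^{k-1}).$$

By (5) and (8), $\langle d^k,y^k-y^*+Bd^k\rangle\ge\kappa D_k$. By (4) and (5),

$$\langle d^k,y^k-y^{k-1}\rangle\ge D_k-D_{k-1}+\tfrac14\|g^k-g^{k-1}\|^2.$$

On the other hand,

$$2\langle z_{k-1}-z_k,\tilde z_k-z^*\rangle\le\|z_{k-1}-z^*\|^2-\|z_k-z^*\|^2+\|z_k-\tilde z_k\|^2,$$

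and $\|z_k-\tilde z_k\|^2\le\frac12\gamma_k\mu_k\|g^k-g^{k-1}\|^2$. Together these yield

$$\frac{2\gamma_k}\tau\|\tilde z_k-z^*\|^2+\|z_k-z^*\|^2+2\gamma_k(\kappa+\mu_k)D_k\le\|z_{k-1}-z^*\|^2+2\gamma_k\mu_kD_{k-1}.$$

These inequalities telescope because $k(k+3)\ge(k+1)^2$. By (9), the right side for $k=1$ is at most $2\|z_0-z^*\|^2$. Jensen's inequality gives

$$\|\bar z-z^*\|^2\le\frac{12W\tau}{\kappa n^2}\|z_0-z^*\|^2\le\tfrac14\|z_0-z^*\|^2.\qquad\square$$

The next routine turns a small distance into a small residual, with no logarithmic loss.

---

**Algorithm 2** Solve$(T,\tau,u,z_0)$, for $\tau=2^n$ with $n\ge1$

1. Starting from $z_0$, apply Halve$(T,\tau,u,\cdot)$ nine times to obtain $v_0$.
2. For $i=1,\dots,n$, start from $v_{i-1}$ and apply
$$\text{Halve}\Big(T,\ \frac{\tau}{2^i+1},\ \frac{2^iv_{i-1}+u}{2^i+1},\ \cdot\Big)$$
$i$ times to obtain $v_i$.
3. Return $z=v_n$.

---

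**Lemma 5.** *Algorithm 2 uses at most $C\sqrt\tau$ sweeps, and $\|z+\tau Az-u\|\le\frac18\|z_0-z^*\|$.*

**Proof.** The cost bound follows from $\sum_i i2^{-i/2}<\infty$.

The operator $\mathcal Mv=Av+(v-u)/\tau$ is monotone and $3$-Lipschitz, and it vanishes at $z^*$. Put $s_i=2^{-i}\tau$ and $J_i=(I+s_i\mathcal M)^{-1}$. The point approximated in stage $i$ is $v_i^*=J_iv_{i-1}$. With $r_i=\|\mathcal Mv_i^*\|$, Lemma 4 gives $\|v_i-v_i^*\|\le2^{-i}s_ir_i$.

Both $J_i$ and $I-J_i$ are nonexpansive, so for every $v$,

$$s_ir_i=\|(I-J_i)v_{i-1}\|\le\|v_{i-1}-v\|+s_i\|\mathcal Mv\|.$$

Taking $v=z^*$ for $i=1$, and $v=v^*_{i-1}$ afterwards, we get

$$\tau r_1\le2^{-8}\|z_0-z^*\|,\qquad r_{i+1}\le(1+2^{1-i})r_i.$$

Hence $r_n\le8r_1$. Since $s_n=1$, we have $\|\mathcal Mv_n\|\le\frac52r_n$, and the claim follows. □

### 3.2. The Accelerated Algorithm

Let $\{x_k\}$ be generated by (3), and fix $K\ge2$. We assume the following.

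- **(A1)** $T$ is a scheme with a fixed point $p$, and $F$ is convex with $\ell$-Lipschitz gradient.
- **(A2)** $\alpha_k\in[0,1]$, and the differences $\delta_k=\alpha_k-\alpha_{k+1}$ are nonnegative and nonincreasing.
- **(A3)** $\|\nabla F(p)\|\le R$, and $\|x_k-p\|\le R$ for $k\le K$.

Condition (A3) only defines the scale $R$. The algorithm needs neither $R$ nor $p$. Recall that $S=\max\{1,\max_{k\le K}k\alpha_k\}$.

---

**Algorithm 3** Accelerated computation of $x_1,\dots,x_K$

**Input.** $\hat x_1=x_1$ and $\epsilon'\in(0,1/2]$.

For $m=1,2,4,\dots$ with $m<K$, put $m'=\min\{2m,K\}$ and $\theta_m=\epsilon'm\sqrt{m/(KS)}$.

1. If $\theta_m<2$, compute $\hat x_{m+1},\dots,\hat x_{m'}$ from $\hat x_m$ by (3).
2. Otherwise, let $\tau$ be the largest power of two not exceeding $\theta_m$. Put $k_j=m+j\tau$, $\hat u_0=\hat x_m$ and $V_0=0$. For $j\ge1$ with $k_j\le m'$, compute

$$\begin{aligned}
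a_j&=\tau^{-2}\sum_{i=0}^{\tau-1}\sum_{l=1}^{\tau}\alpha_{k_j-i-l},\\
z_j&=\text{Solve}(T_{a_j},\tau,\hat u_{j-1},\hat u_{j-1}-V_{j-1}),\\
V_j&=\tau A_{a_j}z_j,\qquad \hat u_j=\hat u_{j-1}-V_j.
\end{aligned}$$

Then set $\hat x_k=\hat u_{\lfloor(k-m)/\tau\rfloor}$ for $m<k\le m'$.

---

For $j\ge2$, the starting point of Solve is the inertial extrapolation $2\hat u_{j-1}-\hat u_{j-2}$.

We record two estimates. Since $\alpha_{\lceil k/2\rceil}\ge k\delta_k/2$,

$$\alpha_k\le S/k,\qquad\delta_k\le4S/k^2\qquad(k\le K). \tag{11}$$

Put $G(x)=F(Tx)-F(p)$ and $G_k=G(x_k)$. Whenever $\|x-p\|\le CR$,

$$\|\nabla F(Tx)\|\le CR,\qquad|G(x)|\le CR^2. \tag{12}$$

**Lemma 6.** *Under (A1)–(A3), $\|x_{n+1}-x_n\|\le CR\sqrt S/n$ for $1\le n<K$.*

**Proof.** Put $v_k=x_{k+1}-x_k$, $d_k=\Lambda_{\alpha_k}(x_{k+1},x_k)$ and $e_k=\Lambda(x_k,p)$. Lemma 3 and (9) give

$$\|v_{k+1}\|^2\le\|v_k\|^2-\kappa d_k+2\delta_k(G_{k+1}-G_k)+C\delta_k^2R^2, \tag{13}$$

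$$2\kappa e_k\le\|x_k-p\|^2-\|x_{k+1}-p\|^2+C\alpha_kR^2. \tag{14}$$

Let $g_k=g(x_k)$. By (5), $\|g_k-g(p)\|\le2\sqrt{e_k}$ and $\|g_{k+1}-g_k\|\le2\sqrt{d_k}$. Since $E^*g(p)=0$, relations (4) and (7) give

$$-\langle Ax_k,v_k\rangle=e_k-e_{k+1}+\Lambda(x_{k+1},x_k)-\langle g_k-g(p),B(g_{k+1}-g_k)\rangle.$$

Also $v_k=Tx_{k+1}-Tx_k+E^*(g_{k+1}-g_k)$, so

$$-\langle\nabla F(Tx_k),v_k\rangle\le G_k-G_{k+1}+D_F(Tx_{k+1},Tx_k)+CR\sqrt{d_k}.$$

Because $v_k=-Ax_k-\alpha_k\nabla F(Tx_k)$, it follows that

$$\|v_k\|^2\le e_k-e_{k+1}+\alpha_k(G_k-G_{k+1})+d_k+C(\sqrt{e_k}+\alpha_kR)\sqrt{d_k}. \tag{15}$$

Let $n_0=\lceil n/2\rceil$ and $t_k=k-n_0+6/\kappa$. For $k\ge n_0$ we have $t_{k+1}^2-t_k^2\le3t_k\le\kappa t_k^2/2$. Multiply (13) by $t_{k+1}^2$ and (15) by $3t_k$, and add. After Young's inequality, the terms containing $d_k$ have a nonpositive sum. Thus

$$\begin{aligned}
t_{k+1}^2\|v_{k+1}\|^2-t_k^2\|v_k\|^2\le{}&3t_k(e_k-e_{k+1})+(2t_{k+1}^2\delta_k-3t_k\alpha_k)(G_{k+1}-G_k)\\
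&+C\big(e_k+\alpha_k^2R^2+t_{k+1}^2\delta_k^2R^2\big).
\end{aligned}$$

Sum over $n_0\le k<n$. On this range $\sum\alpha_k\le CS$, so (14) gives $\sum e_k\le CSR^2$. Moreover, $\sum t_k(e_k-e_{k+1})\le(6/\kappa)\sum e_k$. The terms containing $G$ contribute at most $CSR^2$, by (6), (11) and (12). Finally, $\sum t_{k+1}^2\delta_k^2\le CS\sum\delta_k\le CS$.

Since $\|v_{n_0}\|\le2R$ and $t_n\ge n/2$, we obtain $n^2\|v_n\|^2\le CSR^2$. □

We next compare (3) with long exact implicit steps. The averages $a_j$ are chosen so that the variation of $\alpha_k$ inside a block cancels exactly.

**Lemma 7.** *Assume (A1)–(A3), consider an epoch of type 2 in Algorithm 3, and put $\omega=R\sqrt S/m$. There are points $u_j$ with $u_j+\tau A_{a_j}u_j=u_{j-1}$ such that, with $P_0=0$ and $P_j=u_{j-1}-u_j$,*

$$\|u_j-x_{k_j}\|\le C\tau\omega\quad(j\ge0),\qquad\sum_{j\ge1}\|P_j-P_{j-1}\|^2\le C\tau^2\omega^2.$$

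**Proof.** Note that $\tau\le m/(2\sqrt S)$. Let $\mathcal I=\{m-\tau+1,\dots,m'\}$. By Lemma 6, consecutive iterates with indices in $\mathcal I$ differ by at most $C\omega$.

*Step 1.* We claim that for $1\le l<2\tau$,

$$\sum_{k,\,k+l\in\mathcal I}\big(\Lambda_{\alpha_k}(x_{k+l},x_k)+\Lambda_{\alpha_{k+l}}(x_k,x_{k+l})\big)\le Cl^2\omega^2. \tag{16}$$

The numbers $c_k=\alpha_k-\alpha_{k+l}$ are nonnegative, nonincreasing and at most $ClS/m^2$. Their sum is at most $l$. Apply Lemma 3 to $x_{k+l}$ and $x_k$, and sum over $k$. The squared distances telescope, so $\kappa$ times the left side of (16) is at most

$$Cl^2\omega^2+2\sum_kc_k(G_{k+l}-G_k)+CR^2\sum_kc_k^2.$$

The last term is at most $Cl^2\omega^2$. So is the middle term, as one sees by splitting $G_{k+l}-G_k$ into $l$ increments and applying (6) to each. This proves (16).

*Step 2.* Put $X_j=\tau^{-1}\sum_{i=0}^{\tau-1}x_{k_j-i}$ and $u_0=X_0$. This determines all $u_j$. Let

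$$\pi_{jk}=\tau^{-1}\#\{(i,l):0\le i<\tau,\ 1\le l\le\tau,\ k_j-i-l=k\}\in[0,1].$$

By (3), and because $A_a$ is affine in $a$,

$$X_{j-1}-X_j=\sum_k\pi_{jk}A_{\alpha_k}x_k,\qquad u_{j-1}-u_j=\sum_k\pi_{jk}A_{\alpha_k}u_j.$$

Writing $Z_j=u_j-X_j$, we get

$$\langle Z_{j-1}-Z_j,Z_j\rangle=\frac1\tau\sum_{k_{j-1}<k'\le k_j}\ \sum_k\pi_{jk}\langle A_{\alpha_k}u_j-A_{\alpha_k}x_k,u_j-x_{k'}\rangle.$$

By (10), each inner product on the right is at least $-C\Lambda_{\alpha_k}(x_{k'},x_k)$. The pairs that occur satisfy $k,k'\in\mathcal I$ and $|k-k'|<2\tau$, and each occurs for at most one $j$. Since $Z_0=0$, summation and (16) give

$$\|Z_j\|^2\le\frac C\tau\sum_{l<2\tau}l^2\omega^2\le C\tau^2\omega^2.$$

As $\|X_j-x_{k_j}\|\le C\tau\omega$, the first assertion follows. In particular, $\|P_1\|\le C\tau\omega$ and $\|u_j-p\|\le CR$.

*Step 3.* For $j\ge2$, the numbers $b_j=a_{j-1}-a_j$ are nonnegative, nonincreasing and at most $C\tau S/m^2$. Their sum is at most $1$. Combine Lemma 3 with

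$$2\langle A_ax-A_bu,x-u\rangle\ge\|x-u\|^2-\|T_ax-T_bu\|^2,$$

taking $(x,a)=(u_j,a_j)$ and $(u,b)=(u_{j-1},a_{j-1})$. This gives

$$\|P_j\|^2-\|P_{j-1}\|^2+\|P_j-P_{j-1}\|^2\le2\tau b_j\big(G(u_j)-G(u_{j-1})\big)+C\tau b_j^2R^2.$$

By (6) and (12), the right sides sum to at most $C\tau^2\omega^2$. □

**Theorem 1.** *Assume (A1)–(A3), and let $0<\epsilon\le1$. There is $C_1\ge2$ such that Algorithm 3 with $\epsilon'=\epsilon/C_1$ satisfies*

$$\max_{k\le K}\|\hat x_k-x_k\|\le\epsilon R$$

*and uses at most*

$$C\min\big\{K,\ S^{1/4}\sqrt{K/\epsilon}\big\}$$

*sweeps. The constants depend only on $\ell$ and the pattern of $T$. For $\alpha_k=ck^{-q}$ with $0<c,q\le1$, the cost is at most $C\min\{K,K^{(3-q)/4}\epsilon^{-1/2}\}$.*

**Proof.** An epoch of type 1 does not increase the error, because each $T_a$ is nonexpansive.

In an epoch of type 2, put

$$e_j=z_j-\hat u_j=z_j+\tau A_{a_j}z_j-\hat u_{j-1}.$$

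The exact resolvent of $\hat u_{j-1}$ is within $\|e_j\|$ of $z_j$. Its distance from the starting point of Solve is therefore at most $\|V_j-V_{j-1}\|+2\|e_j\|$. Lemma 5 now gives

$$\|e_j\|\le\tfrac16\|V_j-V_{j-1}\|. \tag{17}$$

Take $u_j,P_j$ from Lemma 7, and put $Y_j=\hat u_j-u_j$ and $Q_j=V_j-P_j$. Then $Y_{j-1}=Y_j+Q_j$. Monotonicity of $A_{a_j}$ gives $\langle Q_j,Y_j+e_j\rangle\ge0$. Hence, using (17),

$$\begin{aligned}
\|Y_j\|^2+\tfrac12\|Q_j\|^2&\le\|Y_{j-1}\|^2+2\|e_j\|^2\\
&\le\|Y_{j-1}\|^2+\tfrac16\big(\|Q_j\|^2+\|Q_{j-1}\|^2+\|P_j-P_{j-1}\|^2\big).
\end{aligned}$$

Since $Q_0=0$, summation yields $\|Y_j\|\le\|Y_0\|+C\tau\omega$. By Lemmas 6 and 7,

$$\max_{m\le k\le m'}\|\hat x_k-x_k\|\le\|\hat x_m-x_m\|+C\epsilon'R\sqrt{m/K}.$$

Summing over the epochs bounds the error by $C\epsilon'R$. This determines $C_1$.

By Lemma 5, an epoch of either type costs at most

$$C\min\{m,\ m/\sqrt{\theta_m}\}=C\min\{m,\ (mKS)^{1/4}/\sqrt{\epsilon'}\}$$

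sweeps. Summing over the powers of two below $K$ completes the proof. □

### 3.3. Lower Bounds

We now take the simplest scheme, $T=I-\nabla\phi$. A *method* knows everything except $\phi$. It may query $(\phi(x),\nabla\phi(x))$ at arbitrary points, chosen adaptively and at random, and it may perform any other computation.

**Definition 2.** Given $\{\alpha_k\}\subset[0,1]$, accuracy $\epsilon$ at step $K$ *requires more than $Q$ queries* if there are a Euclidean space, a point $x_1$, a function $F$ and a finite family of functions $\phi$ such that:

- $F$ is $1/(2S)$-strongly convex, each $\phi$ is convex and minimized at $0$, and all have $1$-Lipschitz gradients;
- (A3) holds with $p=0$ and $R=3$ for each $\phi$;
- for every method making at most $Q$ queries, there is a member of the family on which its output is farther than $\epsilon R$ from $x_K$ with probability at least $3/4$.

The construction uses a few coordinates as a clock driven by $\{\alpha_k\}$. At each of many clock positions, the iteration moves along hidden directions, and a method can discover only one direction per query.

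Let $b\in\mathbb R^d$ be a unit vector, let $\|s_1\|\le1$, and let $M$ be diagonal with entries at least $4\mu>0$. Define the *clock* by

$$(I+M)\bar\zeta_1=s_1,\qquad(I+M)\bar\zeta_{k+1}=(1-\alpha_k)\bar\zeta_k+\alpha_kb. \tag{18}$$

It stays in the unit ball.

**Lemma 8.** *Let $n,J\ge1$ be integers. Let $U_1,\dots,U_J\subset\mathbb R^d\setminus\{0\}$ be disjoint open balls with centers $c_j$ and radius $r\le1$. Suppose that for each $j$, at least $10n^2$ indices $k\in[K/2,K)$ satisfy $\|\bar\zeta_k-c_j\|\le r/4$. Suppose also that*

$$\mathcal E:=rn\sqrt{\mu J}\le1/2.$$

*Then every accuracy $\epsilon\le\mathcal E/72$ at step $K$ requires more than $nJ/2$ queries.*

**Proof.** *Step 1: the functions.* Write $x=(s,y)\in\mathbb R^d\times(\mathbb R^D)^{nJ}$, where $D$ will be large. Index the blocks by $\nu=(j,i)$, with $1\le j\le J$ and $1\le i\le n$, and call $j$ the *group* of $\nu$. In each block, independently choose a uniformly random coordinate vector $e_\nu$. Put

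$$x_1=(s_1,0),\qquad\rho=\frac1{2S},\qquad F(s,y)=\tfrac12\|s-b\|^2+\tfrac\rho2\|y\|^2.$$

Since $\sum_{K/2\le k<K}\alpha_k\le S$,

$$\prod_{K/2\le k<K}(1-\rho\alpha_k)\ge\tfrac12. \tag{19}$$

Let $a=r\sqrt{\mu/(16n)}$, so that $\mu r^2/2=8a^2n$ and $an\sqrt{nJ}=\mathcal E/4$. Define

$$\chi_0=2a\max\{0,\|y\|-2aK\},\qquad\chi_{j,i}=\tfrac\mu2\big(r^2-\|s-c_j\|^2\big)-4a^2i-a\langle e_{j,i},y\rangle.$$

For a set $\mathcal S$ of indices $\nu$, put

$$H_{\mathcal S}=\tfrac12\langle Ms,s\rangle+\max_{\nu\in\mathcal S\cup\{0\}}\chi_\nu.$$

This is a maximum of convex functions. Let $\phi_{\mathcal S}$ be its Moreau envelope with parameter $1$, and write $H,\phi$ when $\mathcal S$ contains all indices. Then $\phi$ is convex with $1$-Lipschitz gradient, and $T=\operatorname{prox}_H$. Since $H\ge0=H(0)$, the origin minimizes $\phi$.

Let $(\zeta,v)=\operatorname{prox}_{H_{\mathcal S}}(s,y)$. Call an index *active* if it attains the maximum at $(\zeta,v)$. The optimality conditions provide $t\in(0,1]$ and weights $\lambda_\nu\ge0$, supported on active indices and summing to one, such that

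$$(I+M)\zeta=s+\mu\sum_{j,i}\lambda_{j,i}(\zeta-c_j),\qquad v=t\Big(y+a\sum_{\nu\ne0}\lambda_\nu e_\nu\Big). \tag{20}$$

The factor $t$ accounts for the radial subgradient of $\chi_0$. We have $\|v-y\|\le2a$, and $t=1$ if $\|y\|+a<2aK$.

*Step 2: the trajectory.* Write $x_k=(s_k,y_k)$ and $Tx_k=(\zeta_k,v_k)$. Then

$$s_{k+1}=(1-\alpha_k)\zeta_k+\alpha_kb,\qquad y_{k+1}=(1-\rho\alpha_k)v_k.$$

By induction, $\|y_k\|\le a(k-1)$. Thus $t=1$ and $\chi_0=0$ along the trajectory, and $y_k,v_k$ are nonnegative combinations of the $e_\nu$.

An active index $(j,i)$ has $\chi_{j,i}\ge0$. This forces $\zeta_k\in U_j$ and $\langle e_{j,i},v_k\rangle\le8an$. Only active coordinates grow, so $\|v_k\|\le2\mathcal E$.

The perturbation in the first equation of (20) has norm at most $\mu r$. Since $M\succeq4\mu I$, induction gives $\|\zeta_k-\bar\zeta_k\|\le r/4$. Hence $\|x_k\|\le3$. As $\|\nabla F(0)\|=1$, (A3) holds.

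Within a group, no coordinate exceeds another by more than $4an$. Indeed, if $(j,i)$ is active, this follows from $\chi_{j,i}\ge\chi_{j,i'}$. If it is inactive, its coordinate does not grow. Multiplication by $1-\rho\alpha_k$ preserves the property.

Fix $j$ and consider the $10n^2$ indices in the hypothesis. At each of them, $\|\zeta_k-c_j\|\le r/2$. Suppose that at each of them some coordinate of $v_k$ in group $j$ is less than $an$. For that coordinate,

$$\chi_{j,i}>6a^2n-4a^2n-a^2n>0.$$

All the weight in (20) then lies in group $j$, so the sum of its coordinates gains $a$. By (19), this sum is at least $5an^2$ at the last such index. But all $n$ coordinates are then less than $5an$, a contradiction.

Thus, at some index in $[K/2,K)$, every coordinate of the group is at least $an$. By (19),

$$\langle e_\nu,y_K\rangle\ge an/2\qquad\text{for all }\nu. \tag{21}$$

*Step 3: a query reveals at most one direction.* Fix the method's internal randomness, and run it against the following simulated oracle. The oracle maintains a set $\mathcal S$, initially empty. On a query $x=(s,y)$, it computes $z'=\operatorname{prox}_{H_{\mathcal S}}x$. If the first component of $z'$ lies in some $U_j$, it adds the index $(j,i)\notin\mathcal S$ with least $i$, if there is one. Let $\mathcal S^+$ be the resulting set. The oracle answers using $\phi_{\mathcal S^+}$ and replaces $\mathcal S$ by $\mathcal S^+$.

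Put $Y=a(8n+4K+2)$. Call $x$ *bad* if $\|y\|\le Y$ and $|\langle e_\nu,y\rangle|>a/4$ for some $\nu\notin\mathcal S$.

We claim that a query that is not bad receives the true answer. Let $z=(\zeta,v)=\operatorname{prox}_{H_{\mathcal S^+}}x$. Since $H\ge H_{\mathcal S^+}$, it suffices to show that $H(z)=H_{\mathcal S^+}(z)$.

If $\|y\|>Y$, then $\|v\|>a(8n+4K)$, and $\chi_0$ dominates every $\chi_\nu$ at $z$.

Otherwise, take $\nu=(j,i)\notin\mathcal S^+$. By (20), $|\langle e_\nu,v\rangle|\le a/4$. If $\zeta\notin U_j$, then $\chi_\nu(z)<0\le\chi_0(z)$.

Suppose that $\zeta\in U_j$. An added index $\nu^+$ satisfies $-a/4\le\langle e_{\nu^+},v\rangle\le5a/4$. We check that an index was added and that it belongs to group $j$. If $z=z'$, this follows from the oracle's rule. If $z\ne z'$, an index was added and is active at $z$. Then $\chi_{\nu^+}(z)\ge0$, which places $\zeta$ in the ball of its group. In either case $\nu^+$ precedes $\nu$ in group $j$, and

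$$\chi_{\nu^+}(z)-\chi_\nu(z)\ge4a^2-\tfrac32a^2>0.$$

This proves the claim.

*Step 4: conclusion.* Given the history of the simulated run, the unrevealed vectors are independent and uniform. By Markov's inequality, each query is bad with probability at most $16Y^2/(a^2D)$. The same holds for the output $(\hat s,\hat y)$. Choose $D$ so large that, with probability at least $3/4$, none of these at most $nJ/2+1$ points is bad. On this event the simulated and true runs coincide.

If $\|\hat y\|>Y\ge2\|y_K\|$, the error is at least $\|y_K\|\ge\mathcal E/8$. Otherwise, (21) gives an error of at least $an/4$ in each of at least $nJ/2$ unrevealed directions. The total error is then at least

$$\frac{an}4\sqrt{nJ/2}=\frac{\mathcal E}{16\sqrt2}>3\epsilon.$$

Averaging over the internal randomness yields a member of the family on which the method fails with probability at least $3/4$. □

**Theorem 2.** *Let $\alpha_k=ck^{-q}$ with $0<c,q\le1$. There are $c_0,\epsilon_0,K_0>0$, depending only on $c$ and $q$, such that for $K\ge K_0$ and $0<\epsilon\le\epsilon_0$, accuracy $\epsilon$ at step $K$ requires more than*

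$$c_0\min\big\{K,\ K^{(3-q)/4}\epsilon^{-1/2}\big\}$$

*queries, in the sense of Definition 2.*

**Proof.** Take $d=1$, $b=1$, $s_1=0$ and $M=4\mu=\Theta K^{-q}$. The constant $\Theta\ge4$ is chosen below, and $K\ge20$ is large enough that $M\le1$. Then $\bar\zeta_k\in[0,1]$, and $\Delta_k=\bar\zeta_{k+1}-\bar\zeta_k$ satisfies

$$(1+M)\Delta_k=\alpha_k(1-\bar\zeta_k)-M\bar\zeta_k, \tag{22}$$

$$(1+M)\Delta_{k+1}=(1-\alpha_{k+1})\Delta_k-(\alpha_k-\alpha_{k+1})(1-\bar\zeta_k). \tag{23}$$

For $k\ge K/4$, we have $|\Delta_k|\le M$ by (22), and $\alpha_k-\alpha_{k+1}\le16K^{-1-q}$. Iterate (23) from $\lceil K/4\rceil$, using $1+M\ge2^M$ and $KM\ge\Theta$. For $k\ge K/2$ this gives

$$|\Delta_k|\le M2^{-KM/5}+\frac{16}{\Theta K}=O\Big(\frac1{\Theta K}\Big).$$

Substitution in (22) yields

$$\bar\zeta_k=\frac c\Theta\Big(\frac Kk\Big)^q+O(\Theta^{-2}).$$

Both implied constants are absolute.

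Now fix $\Theta$ large in terms of $c$ and $q$. There are constants $0<\theta_1<\theta_2$ such that, for all large $K$, the clock passes from above $\theta_2$ to below $\theta_1$ during $[K/2,K)$, in steps of length at most $1/K$. It therefore visits every half-open subinterval of $[\theta_1,\theta_2]$ of length $1/K$.

For an integer $n$ with $n^2/K$ sufficiently small, put

$$r=\frac{20n^2}K,\qquad J=\Big\lfloor\frac{\theta_2-\theta_1}{2r}\Big\rfloor,\qquad c_j=\theta_1+(2j-1)r.$$

The balls are disjoint and avoid $0$. Each interval $[c_j-r/4,c_j+r/4]$ is visited at least $10n^2$ times. Moreover, with constants depending on $c$ and $q$,

$$nJ\asymp K/n,\qquad\mathcal E\asymp n^2K^{-(1+q)/2}.$$

Choose $n=\lceil C_2\sqrt\epsilon\,K^{(1+q)/4}\rceil$, with $C_2$ large enough that $\mathcal E\ge72\epsilon$. We have

$$n^2/K\le n^2K^{-(1+q)/2}\le2C_2^2\epsilon+2K^{-1/2}.$$

Hence all the smallness requirements hold for $\epsilon\le\epsilon_0$ and $K\ge K_0$. Lemma 8 gives the result. □

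The next theorem shows that the order of magnitude of $\alpha_k$ does not determine the cost. An irregular sequence can steer the clock to a new position every few steps.

**Theorem 3.** *For every $q\in(0,1/2)$ there are a sequence $\{\alpha_k\}\subset(0,1)$ with $\alpha_k\asymp k^{-q}$ and constants $c_0,\epsilon_0>0$ with the following property. For all sufficiently large $K$, accuracy $\epsilon_0$ at step $K$ requires more than $c_0K$ queries, in the sense of Definition 2.*

**Proof.** Choose $d$ with $q+1/d\le1/2$. Put

$$M=\operatorname{diag}(1,\dots,d),\quad\mu=\tfrac14,\quad b=d^{-1/2}(1,\dots,1),\quad Q=(I+M)^{-1},\quad\zeta^*=M^{-1}b.$$

After $d$ steps with parameters $\mathbf a=(a_1,\dots,a_d)$, the clock moves from $\zeta$ to a point $\Phi(\zeta,\mathbf a)$. The map $\Phi$ is polynomial, vanishes at the origin, and has linear part

$$Q^d\zeta+\sum_{i=1}^da_iQ^{d+1-i}b.$$

The vectors $Qb,\dots,Q^db$ are independent, by the Vandermonde determinant. The implicit function theorem gives a smooth map $\Psi$ near $(0,0)$ with $\Psi(0,0)=0$ and $\Phi(\zeta,\Psi(\zeta,\zeta'))=\zeta'$.

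Since $\zeta^*=Q(\zeta^*+b)$, the derivative of $\Psi$ at the origin sends $(\zeta^*,\zeta^*)$ to $(1,\dots,1)$. Hence there is $\theta\in(0,\|\zeta^*\|/4]$ with the following property. For all small $t>0$, the clock can be moved between any two points of the ball $\mathbb B(t\zeta^*,2\theta t)$ in $d$ steps, with all parameters in $[t/2,2t]$.

Let $t_i=i^{-q}$ for $i\ge i_0$, where $i_0$ is large. Successively choose $c_i\in\mathbb B(t_i\zeta^*,\theta t_i)$ at distance at least $\theta i^{-1/2}$ from all earlier points. This is possible by comparing volumes: there are fewer than $i$ earlier points, and $i^{1-d/2}\le i^{-qd}$. For large $i_0$, both $c_i$ and $c_{i+1}$ lie in $\mathbb B(t_i\zeta^*,2\theta t_i)$.

Take $s_1=(I+M)c_{i_0}$, which has norm at most $1$. Steer the clock so that at times $1,1+d,1+2d,\dots$ it equals $c_{i_0}$ ten times, then $c_{i_0+1}$ ten times, and so on. This defines a sequence $\alpha_k\asymp k^{-q}$ in $(0,1)$.

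For large $K$, there are $J\asymp K$ points $c_i$ whose ten visits all lie in $[K/2,K)$, and these have $i\le K$. The open balls of radius $r=\theta/(2\sqrt K)$ around them are disjoint and avoid $0$. Apply Lemma 8 with $n=1$. The quantity $\mathcal E=r\sqrt J/2$ is at most $1/2$ and is bounded below independently of $K$. □

**Remark 1.** Nonexpansiveness of $T$ alone is also insufficient for Theorem 1, by the classical resisting oracle argument [19]. For orthonormal $e_1,\dots,e_K\in\mathbb R^{2K}$, let

$$Tx=e_1+\sum_{i<K}\langle x,e_i\rangle e_{i+1},\qquad F=\tfrac12\|\cdot\|^2,\qquad\alpha_k=\frac1{k+1},\qquad x_1=0.$$

Then $x_k=\sum_{i<k}(1-i/k)e_i$, and (A3) holds with $p=\sum_ie_i$ and $R=\sqrt K$. Against a deterministic method, choose $e_{t+1}$ orthogonal to its first $t$ queries. Choose the vectors remaining at the end orthogonal to all queries and to the output. With at most $K/2-1$ evaluations of $T$, the squared error is at least $\sum_{K/2<i<K}(1-i/K)^2\sim R^2/24$.

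## 4. Application to Convex Bilevel Optimization Problems

We return to (1) under the following conditions:

1. $\Gamma\ne\emptyset$, $0<\lambda_i<2/L_{\phi_i}$, and $\beta,\xi\in[0,1)$;
2. $\mathcal F$ is $\rho$-strongly convex with $L_{\mathcal F}$-Lipschitz gradient, and $0<\sigma\le2/(L_{\mathcal F}+\rho)$;
3. $\alpha_k=ck^{-q}$ with $0<c<1$ and $0<q\le1$.

**Corollary 1.** *Under these conditions, let $T$ be given by (2), let $x^\star$ solve (1), and put*

$$R=\max\{\|x_1-x^\star\|,\ \|\nabla\mathcal F(x^\star)\|/\rho\}.$$

*For $0<\epsilon\le1$, Algorithm 3 computes the first $K$ iterates of (3) within $\epsilon R$, using $O(K^{(3-q)/4}\epsilon^{-1/2})$ evaluations of $\nabla\mathcal F$, $\nabla\phi_i$ and $\operatorname{prox}_{\lambda_i\psi_i}$. If it is run with accuracies $\epsilon_K\to0$, its final outputs $\hat x_K$ converge strongly to $x^\star$.*

**Proof.** Take $\ell=\max\{1,\lambda_1L_{\phi_1},\lambda_2L_{\phi_2},\sigma L_{\mathcal F}\}<2$. The two factors in (2) are averaged and have a common fixed point, so $\operatorname{Fix}(T)=\Gamma$ [23, Chapter 4].

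The mapping $f=I-\sigma\nabla\mathcal F$ is a contraction with constant $1-\sigma\rho$. Therefore

$$\|x_{k+1}-x^\star\|\le(1-\alpha_k\sigma\rho)\|x_k-x^\star\|+\alpha_k\sigma\|\nabla\mathcal F(x^\star)\|.$$

Since $\sigma\le1/\rho$, (A3) holds with $p=x^\star$ for every $K$. Theorem 1 gives the first assertion.

Xu's theorem [3] states that, for a contraction $\tilde f$ and a nonexpansive $T$ with a fixed point, the iteration $x_{k+1}=\alpha_k\tilde f(x_k)+(1-\alpha_k)Tx_k$ converges strongly to the fixed point of $P_{\operatorname{Fix}(T)}\tilde f$. It requires $\alpha_k\in(0,1)$, $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\sum|\alpha_{k+1}-\alpha_k|<\infty$. With $\tilde f=f\circ T$, the limit is $x^\star$. The second assertion follows. □

In the classification model of [1], the inner problem is a LASSO problem for the output weights of an extreme learning machine, $\mathcal F=\frac12\|\cdot\|^2$, and $\sigma=1$. When $T$ is the forward–backward operator, (3) is then exactly BiG-SAM.

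The sequences $\alpha_k=1/(k+2)$ and $\alpha_k=1/(50k)$ used there satisfy (A2) with $S=1$. The first $K$ weight vectors can thus be computed within $\epsilon R$ in $O(\sqrt{K/\epsilon})$ sweeps. For a sample with feature vector $\mathbf a$, the score $\langle\mathbf a,x_k\rangle$ changes by at most $\epsilon R\|\mathbf a\|$. Every sample whose score is farther than this from the decision threshold receives the same label, at any stopping time $k\le K$.

## 5. Conclusions

For viscosity iterations built from fixed gradient and proximal steps, with $\alpha_k=ck^{-q}$, the dimension-free cost of computing the $K$-th iterate is of order $\min\{K,K^{(3-q)/4}\epsilon^{-1/2}\}$ for large $K$ and small $\epsilon$. A deterministic algorithm attains this order for the whole trajectory, and randomization cannot improve it even for the last iterate. For irregular parameters, the cost can be linear in $K$.

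The results have three limitations. The step sizes and relaxation parameters inside $T$ are constant. The dependence of the constants on the pattern of $T$ has not been optimized. Finally, for $q<1$ the lower bounds use an outer modulus that decreases with $K$, so they do not determine the cost when that modulus is held fixed.
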